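# THE SECOND ORDER TERM OF THE MINIMAX RISK

Claude

*Autonomous unpublished manuscript*

We determine the second order term of the minimax risk under quadratic loss for one-parameter families whose root density has a Hölder continuous derivative in quadratic mean. It is the lowest eigenvalue of a Schrödinger operator whose potential involves the Fisher information and the information lost by normal smoothing at scale $n^{-1/2}$. This gives the best constant in the inequality of Sato and Akahira, the exact smoothness needed to attain it, and the term which takes over below that smoothness.

## 1. Introduction

Let $r_n^*$ be the minimax quadratic risk for a sample of size $n$, let $V$ be the reciprocal of the Fisher information, and let $v=\max V$. Building on Borovkov and Sakhanenko [4] and Brown and Gajek [5], Sato and Akahira [12, Theorem 3.3] showed that $V(\theta)\ge v-k|\theta-\theta_0|^d$ implies $nr_n^*/v>1-Cn^{-d/(d+2)}$. They gave no general upper bound.

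Bickel [2] and Levit [10, 11] connected second order minimaxity in normal and smooth models with eigenvalue problems. Tsang [15] observed that optimizing the prior in the van Trees inequality (see Gill and Levit [6]) is a ground state problem, and Young [16] has sharpened that inequality. Sudijono, Dobriban and Tchetgen Tchetgen [14] obtained matching bounds, with an Airy constant, in a particular binomial model. Losses of fractional order are known in special non-smooth families (Akahira and Takeuchi [1]). Gupta, Lee, Price and Valiant [7] used smoothed Fisher information for first order deviation bounds in location families.

Our aim is an expansion valid for general families and for every shape of $V$. We prove that $v-nr_n^*$ is, up to a smaller order remainder, the lowest Dirichlet eigenvalue of
$$-\frac{4v^2}{n}\frac{d^2}{d\theta^2}+(v-V)-v\gamma_n ,$$
where $\gamma_n$ is the fraction of information lost when the parameter is perturbed by a normal error of one standard error. The term $\gamma_n$ is not determined by $V$, and it can dominate. Hence no bound that uses only the Fisher information is second order sharp in general.

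Section 2 studies $\gamma_n$. Sections 3 and 4 prove matching lower and upper bounds. Section 5 contains the expansion (Theorem 5.1), its form in the setting of [12] (Theorem 5.2), and examples.

## 2. The loss of information by smoothing

Let $X_1,\dots,X_n$ be independent with density $p_\theta$ relative to a $\sigma$-finite measure $\nu$, and put $r_n^*=\inf_T\sup_{\theta\in\Theta}E_\theta(T-\theta)^2$. Write $\|\cdot\|$ for the norm of $L^2(\nu)$. Conditions (2a) and (2b) are assumed throughout.

(2a) $\Theta$ is a nondegenerate compact interval inside an open interval $\Theta'$, and the $p_\theta$, $\theta\in\Theta'$, define distinct distributions.

(2b) The map $\theta\mapsto\sqrt{p_\theta}\in L^2(\nu)$ is differentiable on $\Theta'$. Its derivative is nowhere zero and is locally Hölder continuous with exponent $\alpha\in(0,1)$.

Put $I=4\|\partial_\theta\sqrt{p_\theta}\|^2$, $V=1/I$ and $v=\max_\Theta V$. Until Section 5 we rescale $\theta$ so that $v=1$, and index the family by the arc length $t=\tau(\theta)=\int^\theta\sqrt I$. The estimand is then $f(t)=\tau^{-1}(t)$, with $0<f'\le1$ on $J=\tau(\Theta)$. Fix a compact interval $J'\subset\tau(\Theta')$ containing $J$ in its interior. The root density $\xi_t=\sqrt{p_t}$ satisfies
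$$\|\dot\xi_t\|=\tfrac12,\qquad \|\dot\xi_s-\dot\xi_t\|\le C|s-t|^\alpha \tag{2.1}$$
on a neighbourhood of $J'$. We take versions that are absolutely continuous in $t$.

Let $S_t=2\dot\xi_t/\xi_t$ be the score, set to zero on $\{\xi_t=0\}$, where $\dot\xi_t=0$ a.e. Let $\bar S_t$ be its sample mean. Put
$$\sigma=n^{-1/2},\qquad \eta=\sigma^\alpha,\qquad N_t(a)=\|a\xi_t-2\dot\xi_t\|=\{E_t(a-S_t)^2\}^{1/2},$$
so that $\sigma=o(\eta)$. Let $\phi$ and $\phi_\sigma$ be the $N(0,1)$ and $N(0,\sigma^2)$ densities. For an interval $\Omega$ define
$$\gamma_n^\Omega(y)=\min_a\int_\Omega N_s(a)^2\phi_\sigma(s-y)\,ds,\qquad \gamma_n=\gamma_n^{J'}, \tag{2.2}$$
where $a$ ranges over functions of one observation. The minimizer is the conditional mean of $S_s(x)$ given $x$ under the measure $1_\Omega(s)\phi_\sigma(s-y)p_s(x)\,ds\,d\nu$. Constants $C$ do not depend on $n$, which is taken large.

LEMMA 2.1. *Let $s,t,y\in J'$ and $A,M\ge1$. The following hold with $C$ depending only on the family and $J'$.*

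(i) $E_t[S_t^2;|S_t|>A]\le CA^{-2\alpha}$ *and* $E_t[S_t^4;|S_t|\le A]\le CA^{2-2\alpha}$.

(ii) *If $|a|\le M\sqrt n$ and $h=|s-t|/\sigma$, then*
$$\sigma\|a\dot\xi_t\|\le N_t(a)+CM\eta,\qquad |N_s(a)-N_t(a)|\le hN_t(a)+CM\eta(h^\alpha+h^2).$$

(iii) *If $y\in\Omega\subset J'$ and $|\Omega|\ge\sigma$, then $\gamma_n^\Omega(y)\le C\eta^2$. Moreover, there is $a$ with $|a|\le M\sqrt n$ such that, for all $t\in J'$,*
$$\int_\Omega N_s(a)^2\phi_\sigma(s-y)\,ds\le\gamma_n^\Omega(y)+CM^{-2\alpha}\eta^2,\qquad N_t(a)\le CM\eta\{1+n(t-y)^2\}.$$

PROOF. (i) We may take $A$ large. With $\delta=4/A$, write $\xi_{t\pm\delta}=\xi_t\pm\delta\dot\xi_t+r_\pm$, where $\|r_\pm\|\le C\delta^{1+\alpha}$. On $\{|S_t|>A\}$ we have $\xi_t<\delta|\dot\xi_t|/2$, so $\xi_{t\pm\delta}\ge0$ forces $\delta|\dot\xi_t|/2\le|r_+|+|r_-|$. This proves the first bound. The second follows by dyadic summation, since $\alpha<1$.

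(ii) On $\{|S_t|\le\sqrt n\}$ write $2a\dot\xi_t=S_t(a\xi_t-2\dot\xi_t)+S_t^2\xi_t$, and on the complement use $|a|\le M\sqrt n$. Then (i) gives the first bound. The second follows from (2.1) and
$$\|a(\xi_s-\xi_t)\|\le h\sigma\|a\dot\xi_t\|+CM\eta h^{1+\alpha}.$$

(iii) By (i) and (ii), $a_y^0=S_y1(|S_y|\le\sqrt n)$ satisfies
$$N_t(a_y^0)\le C\eta\{1+n(t-y)^2\}. \tag{2.3}$$
Hence $\gamma_n^\Omega(y)\le C\eta^2$. Let $a$ be the minimizer in (2.2), clipped at $\pm M\sqrt n$. By orthogonality and Jensen's inequality, clipping adds at most $\sup_sE_s(|S_s|-M\sqrt n)_+^2\le CM^{-2\alpha}\eta^2$ to the integral. In particular $N_s(a)\le C\eta$ for some $s$ within $\sigma$ of $y$, and (ii) completes the proof. □

LEMMA 2.2. *Let $D=D_n(X_1)$ take values in a separable Hilbert space, and let $t=t_n\in J'$. Suppose $E_tD=0$, $nE_t|D|^2\le C$ and $\sqrt nE_t[DS_t]\to0$. Then $\zeta(\omega)=nE_t[De^{i\omega\sigma S_t}]$ satisfies $|\zeta(\omega)|\le C|\omega|$ and tends to zero for each $\omega$.*

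PROOF. Subtract $1$, respectively $1+i\omega\sigma S_t$, from the exponential and apply the Schwarz inequality. For the second assertion note that $nE_t\min(\sigma^4S_t^4,\sigma^2S_t^2)\le C\eta^2$ by Lemma 2.1(i). □

REMARK. Suppose the family has unit information for all real $t$. Lemma 2.1(iii) with $M=\sqrt n$, together with $N_s(a)\le n+1$ outside $J'$, gives
$$\gamma_n=\gamma_n^{\mathbf R}+o(n^{-\alpha})\quad\text{uniformly on }J. \tag{2.4}$$
The minimizer for $\Omega=\mathbf R$ is the score of the smoothed family $y\mapsto\int p_s\phi_\sigma(s-y)\,ds$. The Fisher information of that family is therefore $1-\gamma_n^{\mathbf R}(y)$.

## 3. A lower bound for the minimax risk

We estimate the square which is discarded in the proof of the van Trees inequality. We use uniform local asymptotic normality, which holds under continuous differentiability in quadratic mean [3, Proposition 2.1.2]. It states that, under $P_t$ and uniformly for $t\in J'$ and bounded $h$, the variable $Z=\sqrt n\bar S_t$ is asymptotically $N(0,1)$ and
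$$\log(p^n_{t+h\sigma}/p^n_t)=hZ-h^2/2+o_P(1),$$
where $p_t^n$ is the joint density.

LEMMA 3.1. *Fix $L\ge1$. Uniformly over intervals $\Omega\subset J$ of length $L\sigma$, statistics $T$ and bounded measurable functions $c$,*
$$\int_\Omega nE_t\{T-c(t)-\bar S_t\}^2dt\ge\int_\Omega\gamma_n-(C_0+o(1))\sigma\eta^2,$$
*where $C_0$ does not depend on $L$.*

PROOF. Consider arbitrary sequences $\Omega=[t_0,t_0+L\sigma]$, $T$ and $c$. Abbreviate the index $t_0+h\sigma$ to $h$. Constants may depend on $L$ until Step 5. For functions $F$ on $[0,L]$, let $|F|$ be the $L^2$ norm, and for a weight $w\ge0$ put
$$[F]_w^2=\min_{b\in\mathbf R}\int_0^L(F_h-b)^2w_h\,dh .$$
This is increasing and homogeneous in $w$.

Let $a=a_{t_0}^0$ and $D_h=\sigma(S_h-a)/\eta$. By (2.3), $nE_hD_h^2\le C$. The left side of the assertion, divided by $\sigma\eta^2$, is at least
$$Q=\int[F]^2_{p^n}\,d\nu^n,\qquad F_h=\sum_iD_h(x_i)+\frac{c(t_0+h\sigma)}{\sigma\eta}.$$

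*Step 1: regular observations.* For $0<\delta<1/4$ let
$$R_0=\{\xi_0>0,\ |S_0|\le\delta\sqrt n,\ \sup_h|\xi_h/\xi_0-1|\le\delta\}.$$
Put $m=\sigma\int_0^L|\dot\xi_h|\,dh$ and $B=\{m\ge\delta\xi_0\}$. Then $P_0(B)\le C\sigma^2/\delta^2$, and $\xi_h\le2m/\delta$ on $B$. So (2.1) and Lemma 2.1(i) give
$$nP_h(B)\le C\delta^{-2}(\eta^2+E_0[S_0^2;B])\to0 .$$
Off $B$ only the condition on $S_0$ can fail, and $nP_h(B^c\setminus R_0)\le2nP_0(|S_0|>\delta\sqrt n)\to0$. Hence $\sup_hnP_h(R_0^c)\to0$. This remains true when $\delta\to0$ slowly enough, as we now assume.

Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[0,L]$. Put $w_h^z=e^{hz-h^2/2}$. The increments of $(p_h^n/p_0^n)^{1/2}$ have second moments at most $(h-h')^2/4$, so this process is tight in $C[0,L]$ by Kolmogorov's criterion, as in [9]. Thus, if $\delta\to0$ slowly enough, the event
$$\mathcal E=\{p_h^n\ge(1-\delta)\chi(Z)w_h^Zp_0^n\text{ for all }h\}$$
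has $P_0$-probability tending to one.

Choose $K\to\infty$ with $K^2P_0(\mathcal E^c)\to0$, and put $R=R_0\cap\{|D|\le K\}$. The densities $p_h$ are comparable on $R_0$, so
$$nE_0[|D|^2;R_0]\le C,\qquad \sup_hnP_h(R^c)\to0. \tag{3.1}$$

*Step 2: orthogonality.* We claim that
$$\sqrt n\,|E_0[D;R]|\to0,\qquad\sqrt n\,|E_0[DS_0;R]|\to0. \tag{3.2}$$
Put $g_h=(S_h-a)\xi_h$, so that $\|g_h\|\le C\eta$. Let $\psi$ be $\xi_0$ or $2\dot\xi_0$. Since $\xi_0/\xi_h=1+O(\delta)$ on $R$ and $\|\psi1_{R^c}\|\to0$, it suffices to show $\langle g_h,\psi\rangle=o(\eta)$ uniformly in $h$.

Write $g_h=2(\dot\xi_h-\dot\xi_0)+r_h$. The norms of $\xi_h$ and $\dot\xi_h$ are constant, so
$$\langle\dot\xi_h-\dot\xi_0,\xi_0\rangle=\langle\dot\xi_h,\xi_0-\xi_h\rangle=O(\sigma),\qquad\langle\dot\xi_h-\dot\xi_0,\dot\xi_0\rangle=-\tfrac12\|\dot\xi_h-\dot\xi_0\|^2=O(\eta^2).$$
Also $\|r_h\|\le C\eta$, and for fixed $A$ we have $r_h=S_0(\xi_0-\xi_h)$ on $\{|S_0|\le A\}$. Hence $|\langle r_h,\psi\rangle|\le CA\sigma+C\eta A^{-\alpha}$, which proves (3.2).

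*Step 3: all observations in $R$.* Put $\tilde D=D1_R-E_0[D;R]$ and $\Sigma=\sum_i\tilde D(X_i)$. On $R^n$ we have $F=\Sigma+\tilde c$ with $\tilde c$ nonrandom, and we may assume $\int\tilde c_h\,dh=0$.

We have $E_0|\Sigma|^4\le CK^2$, so $E_0[|\Sigma|^2;\mathcal E^c]\to0$. By independence and a union bound, $E_0[|\Sigma|^2;(R^n)^c]\le CnP_0(R^c)\to0$. Thus $R^n$ contributes to $Q$ at least
$$E_0\langle\Sigma+\tilde c,\mathcal A(Z)(\Sigma+\tilde c)\rangle-o(1+|\tilde c|^2),$$
where $\mathcal A(z)$ is the operator of the quadratic form $\chi(z)[\,\cdot\,]^2_{w^z}$.

The function $\mathcal A$ is smooth and compactly supported, so $\mathcal A(z)=\int e^{i\omega z}\hat{\mathcal A}(\omega)\,d\omega$ with $\|\hat{\mathcal A}\|$ rapidly decreasing. By (3.1) and (3.2), Lemma 2.2 applies to $\tilde D$. The terms involving two different observations therefore sum to at most $\int\|\hat{\mathcal A}\||\zeta|^2=o(1)$ in absolute value. In the same way, the terms involving $\tilde c$ and one observation sum to $o(|\tilde c|)$.

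In the $i$th diagonal term we may replace $\tilde D$ by $D1_R$, by (3.2). We may then remove $X_i$ from $Z$, which changes $Z$ by at most $\delta$. Finally, $E_0\mathcal A(Z)\to\int\mathcal A\phi$ in norm, also with one observation removed, and the limit is coercive on functions of mean zero. Since $w_h^z\phi(z)=\phi(h-z)$ and $p_h/p_0\to1$ uniformly on $R$, the contribution of $R^n$ is at least
$$\int\chi(z)\,n\int_R[D(x)]^2_{\phi(\cdot-z)p(x)}\,d\nu\,dz+C^{-1}|\tilde c|^2-o(1). \tag{3.3}$$
As $\gamma_n\le C\eta^2$, the lemma follows if $|\tilde c|$ exceeds a large constant. So assume that $|\tilde c|$ is bounded.

*Step 4: exactly one observation outside $R$.* Define $Z'$ and $\mathcal E'$ like $Z$ and $\mathcal E$, omitting $X_1$. By symmetry, the contribution to $Q$ is at least $1-\delta$ times
$$nE_0\Big[\chi(Z')\int_{R^c}[F]^2_{w^{Z'}p(x_1)}\,d\nu(x_1);\ \mathcal E'\cap R^{n-1}\Big].$$
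This is the square of a seminorm of $F$. Its value at $F-D(x_1)$ is at most $C\sup_hnP_h(R^c)\to0$. Its value at $D(x_1)$ is $E_0[\chi(Z')\Phi(Z');\mathcal E'\cap R^{n-1}]$, where
$$\Phi(z)=n\int_{R^c}[D(x)]^2_{w^zp(x)}\,d\nu .$$
The functions $\chi\Phi$ are uniformly bounded and Lipschitz, because $nE_hD_h^2\le C$ and $\Phi(z')\le e^{L|z-z'|}\Phi(z)$. So the contribution is at least $\int\chi\Phi\phi-o(1)$. Adding (3.3), we obtain
$$Q\ge\eta^{-2}\int_0^L\gamma_n^\Omega(t_0+z\sigma)\,dz-o(1).$$

*Step 5: the ends of $\Omega$.* Let $y\in\Omega$ be at distance $r\sigma$ from the boundary. Lemma 2.1(iii) with $M=e^r$ gives
$$\gamma_n(y)\le\gamma_n^\Omega(y)+C\eta^2\Big\{e^{-2\alpha r}+e^{2r}\int_{|z|>r}(1+z^4)\phi(z)\,dz\Big\},$$
with $C$ independent of $L$. The expression in braces is integrable over $r>0$. □

Put $W=2(1-f')$. For bounded $U$, let $\ell_n(U)$ be the minimum of $\int_J(4u'^2/n+Uu^2)$ over $u\in H_0^1(J)$ with $\int u^2=1$. Write
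$$\ell=\ell_n(W-\gamma_n),\qquad\Delta=\ell_n(W)+\eta^2 .$$
Then $|\ell|\le C\Delta$. Also $\Delta\to0$, because $W$ is continuous with minimum zero.

THEOREM 3.1. *Under* (2a) *and* (2b), $nr_n^*\ge1-\ell-o(\Delta)$.

PROOF. Let $u$ be the minimizer for $\ell$ which is positive inside $J$, and take the prior $g=u^2$. We may assume that $T$ takes values in $\Theta$. Put $\psi=\bar S_t+2u'/(nu)$, and let $E$ denote joint expectation. Integration by parts gives $nE[(T-f)\psi]=\int f'g$, while $nE\psi^2=1+4n^{-1}\int u'^2$. Hence
$$nE(T-f)^2=1-\ell-\int g\gamma_n+nE(T-f-\psi)^2. \tag{3.4}$$

Cut $J$ into intervals of length $L\sigma$ and one shorter end piece, and replace $g$ on each piece by its minimum. This minimum is zero on the first and last pieces. The mass lost is at most $L\sigma\int|g'|\le CL\sqrt\Delta$, because $n^{-1}\int u'^2\le C\Delta$. By Lemma 3.1, the last term of (3.4) is at least
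$$\int g\gamma_n-CL\sqrt\Delta\,\eta^2-(C_0+o(1))\eta^2/L .$$
Let $n\to\infty$ and then $L\to\infty$. □

## 4. An upper bound for the minimax risk

We first estimate $t$ almost without bias, by Le Cam's one-step method with the sample splitting of Schick [13] and the smoothed score. We then add a bias which solves a Riccati equation, following the idea of [2, 10].

Fix $M\ge1$ and an integer $K\ge2$; constants may now depend on them. Put $h=(t-y)/\sigma$. We write $F=O_y(\delta)$ if, uniformly for $y,t,t'\in J'$ with $|t'-t|\le\sigma$,
$$|F(t)|\le C\delta(1+|h|)^C,\qquad|F(t')-F(t)|\le C\delta(1+|h|)^C|(t'-t)/\sigma|^\alpha .$$
We write $o_y(\delta)$ if this holds with some $\delta'=o(\delta)$ in place of $\delta$. These orders multiply, and the first bound alone implies $\int_y^tF=O_y(\sigma\delta)$.

Let $a_y$ be the function of Lemma 2.1(iii) for $\Omega=J'$, and define
$$b_y=\frac{a_y-E_ya_y}{E_y[a_yS_y]},\qquad m_y(t)=E_tb_y,\qquad\kappa_y=\tfrac14E_y[b_y^2S_y],$$
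$$B_y(t)=y+m_y(t)-\kappa_ym_y(t)^2-t.$$
Here $E_ya_y=O(\eta)$ and $E_y[a_yS_y]=1+O(\eta)$. So $|b_y|\le2M\sqrt n$, and Lemma 2.1(ii) shows that $N_t(a_y)$ and $N_t(b_y)$ are $O_y(\eta)$.

LEMMA 4.1. *We have $\sigma\kappa_y=o(\eta)$ uniformly in $y$, and*
$$m_y'-1=o_y(\eta),\qquad B_y'=O_y(\eta^2),\qquad B_y=O_y(\sigma\eta^2),\qquad \operatorname{Var}_t(b_y-S_t)\le N_t(a_y)^2+o_y(\eta^2).$$

PROOF. Drop the index $y$ from $b,m,\kappa,B$. By Lemma 2.1(ii),
$$\|b^2\xi_y\|\le2M\sqrt nN_y(b)+2\|b\dot\xi_y\|\le C\eta/\sigma .$$
Splitting at $|S_y|=A$ gives $|\kappa|\le CA+CA^{-\alpha}\eta/\sigma$. Hence $\sigma\kappa=o(\eta)$.

Next,
$$\tfrac12\Big(\frac d{dt}E_tb^2-4\kappa\Big)=\langle b^2\xi_y,\dot\xi_t-\dot\xi_y\rangle+\langle b(\xi_t-\xi_y),b\dot\xi_t\rangle .$$
We have $\|b(\xi_t-\xi_y)\|\le N_t(b)+N_y(b)+2\|\dot\xi_t-\dot\xi_y\|$. So, by Lemma 2.1(ii), the right side is at most $C(\eta^2/\sigma)(1+|h|)^C$ in absolute value. Since $2m'=1+E_tb^2-N_t(b)^2$ and $m'(y)=1$, it follows that
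$$m'(t)=1+2\kappa(t-y)+O_y(\eta^2).$$
This proves the claim on $m'$. As $m(y)=0$, it also gives $mm'=t-y+O_y(\sigma\eta)$. Therefore $B'=m'-1-2\kappa mm'=O_y(\eta^2)$, and $B(y)=0$ gives the bound on $B$.

Finally, $\operatorname{Var}_t(b-S_t)$ is $(m'-1)^2$ plus the squared distance in $L^2(P_t)$ from $b$ to the span of $1$ and $S_t$. That distance is at most $(1+O(\eta))N_t(a_y)$. □

LEMMA 4.2. *For each $\epsilon>0$ there are estimators $\hat t$ and functions $\rho=\rho_n$ such that the following hold uniformly on $J$.*

(i) $\sqrt n(\hat t-t-\bar S_t)\to0$ *in quadratic mean, and* $E_t\hat t-t=O(\sigma\eta^2)$.

(ii) $nE_t(\hat t-t)^2\le1+\rho(t)+o(\eta^2)$.

(iii) *$\rho/\eta^2$ is bounded and $\alpha$-Hölder as a function of $t/\sigma$, uniformly in $n$. For every interval $\Omega\subset J$,* $\int_\Omega(\rho-\gamma_n)\le\eta^2(\epsilon|\Omega|+C\sigma)$.

PROOF. *Step 1: a preliminary estimator.* Let $\mathcal G=(\sigma/K)\mathbf Z\cap J'$. From any subsample of size at least $n/3$ we construct $Y\in\mathcal G$ with two properties, uniformly on $J$. First, every moment of $\sqrt n(Y-t)$ is bounded. Second, with probability tending to one $Y$ equals $Y^0$, the grid point nearest to $t$ plus the subsample mean of $S_t$.

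There is a bounded vector statistic $\varphi(X_1)$ with $|E_s\varphi-E_t\varphi|\ge|s-t|/C$ on $J'$. Indeed, $\operatorname{sign}S_t$ serves near a diagonal point $(t,t)$, (2a) supplies a statistic near each other point, and $J'\times J'$ is compact. The minimum distance estimator $y\in\mathcal G$ based on the mean of $\varphi$ has the moment property.

Compute $y$ from one half of the subsample and add the mean of $b_y$ over the other half. Exchange the halves and average. By Lemma 4.1, the result is $t$ plus the subsample mean of $S_t$ plus $o_P(\sigma)$. It has the moment property by Rosenthal's inequality, since $|b_y|\le2M\sqrt n$ and $E_tb_y^2=O_y(1)$. Rounding to $\mathcal G$ gives $Y$; the second property holds because the limiting normal law is continuous.

*Step 2: the estimator and its bias.* Split the sample into $K$ blocks whose sizes $n_j$ differ by at most one. Let $Y_j$ be the preliminary estimator computed outside block $j$. With $y=Y_j$ and sums taken over block $j$, put
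$$\hat t_j=y+\frac1{n_j}\sum_ib_y(X_i)-\frac{\kappa_y}{n_j(n_j-1)}\sum_{i\ne i'}b_y(X_i)b_y(X_{i'}),\qquad\hat t=\sum_j\frac{n_j}n\hat t_j .$$
The bias is $B(t)=\sum_j(n_j/n)\sum_yP_t(Y_j=y)B_y(t)=O(\sigma\eta^2)$.

Let $\pi_y(t)$ be the mass which $N(t,\sigma^2K/(K-1))$ gives to the cell of length $\sigma/K$ centred at $y$. The derivative of $P_t(Y_j=y)$ is the expectation of $1(Y_j=y)$ times the score of the subsample. Hence, by Step 1, for bounded $h$,
$$P_t(Y_j=y)=\pi_y(t)+o(1),\qquad\sigma\frac d{dt}P_t(Y_j=y)=\sigma\pi_y'(t)+o(1).$$
The moment property and the Schwarz inequality control the sums over large $|h|$. Thus $B'=\tilde B'+o(\eta^2)$, where $\tilde B=\sum_{y\in\mathcal G}\pi_yB_y$. Differentiation of $E_t\hat t$ gives the identity
$$nE_t(\hat t-t)^2=1+2B'(t)+nE_t(\hat t-t-\bar S_t)^2. \tag{4.1}$$

*Step 3: the last term of (4.1).* With sums over block $j$, put
$$R_j(y)=\frac\sigma\eta\sum_i\{b_y(X_i)-m_y(t)-S_t(X_i)\},\qquad Z_j=\sigma\sum_iS_t(X_i).$$
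By Lemma 4.1, $y+m_y(t)-t=o_y(\sigma\eta)$. The quadratic term of $\hat t_j$ has conditional $L^2$ norm at most $C|\kappa_y|\sigma^2(1+|h|)^C$, and $\kappa_y\sigma^2=o(\sigma\eta)$. Therefore
$$\sqrt n(\hat t-t-\bar S_t)/\eta=\sum_jR_j(Y_j)+o_{L^2}(1).$$

The summands are asymptotically uncorrelated. To see this, first let $|y-t|\le A\sigma$. Lemma 2.2 applies, because $m_y'-1=o_y(\eta)$, and gives $E_t[R_j(y)e^{i\omega Z_j}]\to0$. Now $E_tR_j(y)^2$ is bounded and $Z_j$ is asymptotically normal. Approximating indicators by trigonometric polynomials in $L^2$ of the normal law, we get $E_t[R_j(y);Z_j\in\mathcal I]\to0$ uniformly over intervals $\mathcal I$.

Since $(Y_j,Y_j^0)$ is independent of block $j$, replacing $R_j(Y_j)$ by $R_j(Y_j^0)1(|Y_j^0-t|\le A\sigma)$ makes an $L^2$ error which vanishes as $n\to\infty$ and then $A\to\infty$. Take two such variables, with indices $j\ne l$, and condition on the remaining blocks. The expectation of their product is a sum of boundedly many terms
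$$E_t[R_j(y);Z_j\in\mathcal I]\;E_t[R_l(y');Z_l\in\mathcal I'],$$
and so tends to zero.

The diagonal terms are bounded by the last assertion of Lemma 4.1. With (4.1), this proves (i) and (ii) for
$$\rho(t)=2\tilde B'(t)+\sum_{y\in\mathcal G}\pi_y(t)N_t(a_y)^2 .$$

*Step 4: proof of (iii).* Boundedness and Hölder continuity follow from Lemma 4.1 and the normal decay of $\pi_y$ and its derivatives. Also $\int_\Omega\tilde B'=O(\sigma\eta^2)$.

We have $|K\pi_y(t)-\phi(h)|\le C_1K^{-1}e^{-h^2/8}$, where $C_1$ denotes constants independent of $M$ and $K$. The same bound holds for $|\phi(h+u)-\phi(h)|$ when $|u|\le1/K$. Let $y'$ lie in the cell of $y$. Apply Lemma 2.1(iii) at $y$, and then use $a_{y'}$ as a competitor in the definition of $\gamma_n(y)$. This gives
$$\frac K\sigma\int_{J'}\pi_y(t)N_t(a_y)^2dt\le\gamma_n(y')+C_1(M^{-2\alpha}+M^2/K)\eta^2 .$$
Choose $M$ and then $K$ so that the last term is at most $\epsilon\eta^2$. Integrate over $y'$ and sum over the cells contained in $\Omega$. The other cells contribute $O(\sigma\eta^2)$ to $\int_\Omega\rho$. □

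THEOREM 4.1. *Under* (2a) *and* (2b), $nr_n^*\le1-\ell+o(\Delta)$.

PROOF. Fix $0<\epsilon<1$, and take $\hat t$ and $\rho$ from Lemma 4.2. In this proof, functions on $J$ are regarded as functions of $x=t/\sigma$, and primes and integrals refer to $x$. Thus $\ell$ is the lowest Dirichlet eigenvalue of $-4d^2/dx^2+W-\gamma_n$. The rescaled estimand $F(x)=f(\sigma x)/\sigma$ has $F'=1-W/2\ge1/C$.

*Step 1: the bias function.* Let $s=A\sqrt\Delta$ with $A$ large. Let $\chi$ be Lipschitz with values in $[0,1]$, equal to $1$ on $(-\infty,s]$ and to $0$ on $[2s,\infty)$. Starting from $\beta=s$ at the left endpoint, solve
$$2\beta'=\chi(\beta)W-w,\qquad w=\beta^2+\gamma_n+\ell-\epsilon\Delta .$$
For large $A$ the right side is negative when $\beta\ge2s$, so $\beta\le2s$. We claim that $\beta>-s$, so that the solution exists on the whole interval.

Otherwise there are $x_1<x_2$ with $\beta(x_1)=s$, $\beta(x_2)=-s$ and $|\beta|\le s$ in between. Let $u$ be proportional to $\exp(\frac12\int\beta)$ and normalized in $L^2[x_1,x_2]$. Then $4u''=(W-\gamma_n-\ell+\epsilon\Delta)u$, so
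$$\int_{x_1}^{x_2}\{4u'^2+(W-\gamma_n)u^2\}+2s\{u(x_1)^2+u(x_2)^2\}=\ell-\epsilon\Delta .$$
Hence $\int u'^2\le C\Delta$ and $u(x_i)^2\le C\sqrt\Delta/A$, with $C$ independent of $A$. The function $\psi=\sum_iu(x_i)(1-\sqrt\Delta|x-x_i|)_+$ has $\int\psi^2\le C/A$ and $\int\psi'^2\le C\Delta/A$. Now $(u-\psi)_+$, extended by zero, is a Dirichlet trial function. Since $W\ge0$, it gives $\ell\le\ell-\epsilon\Delta+C\Delta/\sqrt A$. This is false for large $A$, and the claim follows.

Fix such an $A$. Then $|\beta|\le C\sqrt\Delta$, $|w|\le C\Delta$ and $\beta'\ge-C\Delta$. Extend $w$ by zero to the line.

*Step 2: removing oscillations of the risk.* Put
$$q(x)=\int_x^{x+1}\max\{\beta(z)^2:z\in J/\sigma,\ |z-x'|\le1\}\,dx' .$$
Then $q\ge\beta^2$, and $q/\Delta$ is uniformly bounded and Lipschitz. The bounds on $\beta$ and $\beta'$ show that the variation of $\beta^2$ on an interval $\Omega$ is at most $C\Delta(1+\sqrt\Delta|\Omega|)$. Hence $\int_\Omega(q-\beta^2)$ obeys a bound of the same form. Also $\int_\Omega(w*\phi-w)=O(\Delta)$. By Lemma 4.2(iii), the function
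$$\Psi=(\rho+q-w*\phi+\ell-\epsilon\Delta)/\Delta$$
is therefore uniformly bounded and Hölder, and $\int_\Omega\Psi\le2\epsilon|\Omega|+C$ for every interval $\Omega$. Extend $\Psi$ to the line by letting it go linearly to zero over unit length. These properties are preserved.

Let $g$ be a Schwartz probability density with compactly supported Fourier transform, and put $g_L(x)=g(x/L)/L$. For large $L$, independent of $n$,
$$\Psi*g_{1/L}\ge\Psi-\epsilon,\qquad\Psi*g_L\le3\epsilon .$$
The first inequality follows from Hölder continuity. For the second, convolve with the uniform density on $[0,\sqrt L]$. This changes $g_L$ by $O(L^{-1/2})$ in $L^1$, and turns $\Psi$ into a function at most $2\epsilon+CL^{-1/2}$.

The Fourier transform of $g_L-g_{1/L}$ is smooth, compactly supported and zero at the origin. So there is a Schwartz function $\tilde g$ with $2\tilde g'*\phi=g_L-g_{1/L}$. Then $H=\Psi*\tilde g$ and $H'$ are uniformly bounded, and
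$$\Psi+2H'*\phi\le4\epsilon. \tag{4.2}$$

*Step 3: the estimator.* Continue $F+\beta$ to the line with slope one. Put $G=F+\beta+\Delta H$ and $T=\sigma G(\hat t/\sigma)$. With $w_1=w/2-\Delta H'$ we have $0\le G'\le1-w_1$. Let
$$Z=\sqrt n(\hat t-t),\qquad Z^*=Z-\int_0^Zw_1(x+z)\,dz,\qquad\beta_1=\beta(x)+\Delta H(x).$$
The scaled error $G(x+Z)-F(x)$ lies between $\beta_1$ and $\beta_1+Z^*$. Its square is thus at most
$$(\beta_1+Z^*)^2+\beta_1^2\,1(|Z^*|\le2|\beta_1|).$$

By Lemma 4.2(i), $Z$ converges uniformly to $N(0,1)$ together with its second moment, and $E_tZ^*=O(\Delta)$. So the indicator term has expectation $o(\Delta)$. Normal integration by parts gives
$$E_t\Big[Z\int_0^Zw_1(x+z)\,dz\Big]=(w_1*\phi)(x)+o(\Delta).$$
By Lemma 4.2(ii) and (4.2), uniformly on $J$,
$$nE_t(T-f)^2\le1+\rho+\beta^2-w*\phi+2\Delta H'*\phi+o(\Delta)\le1-\ell+5\epsilon\Delta+o(\Delta).$$
Projecting $T$ onto $\Theta$ does not increase the risk, and $\epsilon$ is arbitrary. □

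## 5. The expansion of the minimax risk

We return to the original parameter and a general $v$. Define
$$\lambda_n(U)=\min\Big\{\int_\Theta\Big(\frac{4v^2}nu'^2+Uu^2\Big)d\theta:\ u\in H_0^1(\Theta),\ \int_\Theta u^2d\theta=1\Big\}.$$

THEOREM 5.1. *Under* (2a) *and* (2b), *the function $\gamma_n$ of* (2.2) *satisfies $0\le\gamma_n\le Cn^{-\alpha}$, and*
$$nr_n^*=v-\lambda_n(v-V-v\,\gamma_n\circ\tau)+o\{\lambda_n(v-V)+n^{-\alpha}\}.$$

PROOF. The bound on $\gamma_n$ is in Lemma 2.1(iii). By scaling, assume $v=1$. Let $U$ be $C\eta^2$ or $C\eta^2-\gamma_n$, with $C$ so large that $U\ge\eta^2$. By Theorems 3.1 and 4.1, it suffices to prove $\lambda_n(1-V+U\circ\tau)\sim\ell_n(W+U)$ in both cases. In the variable $t$, the two Rayleigh quotients are
$$\frac{\int\{4u'^2/(nf')+(\frac12(1+f')W+U)f'u^2\}}{\int f'u^2}\qquad\text{and}\qquad\frac{\int\{4u'^2/n+(W+U)u^2\}}{\int u^2}.$$
Their ratio is $1+O(\epsilon)$ for functions vanishing outside $\{W<\epsilon\}$.

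Take a fixed Lipschitz $\chi$ with values in $[0,1]$, equal to $1$ on $\{W\le\epsilon/2\}$ and to $0$ on $\{W\ge\epsilon\}$. Both minima tend to zero, so a normalized minimizer $u$ of either quotient has $\int(1-\chi^2)u^2\to0$. Moreover $(\chi u)'^2\le(1+\epsilon)u'^2+C_\epsilon u^2$, and $1/n=o(\eta^2)$. Using $\chi u$ in the other quotient shows that each minimum is at most $1+O(\epsilon)+o(1)$ times the other. □

To compare with [12], we add the following condition.

(5a) $V$ attains its maximum over $\Theta$ only at $\theta_0$, and $v-V(\theta)\sim k|\theta-\theta_0|^d$ as $\theta\to\theta_0$ in $\Theta$, where $k,d>0$.

Let $\mu$ be the lowest eigenvalue of $u\mapsto-u''+|x|^du$. The operator acts on the line if $\theta_0$ is interior, and on $(0,\infty)$ with $u(0)=0$ if $\theta_0$ is an endpoint. Put
$$C^*=\mu\,4^{d/(d+2)}k^{2/(d+2)}v^{(d-2)/(d+2)} .$$

THEOREM 5.2. *Let* (2a), (2b) *and* (5a) *be satisfied.*

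(I) *If $\alpha>d/(d+2)$, then*
$$\frac{nr_n^*}v=1-(C^*+o(1))\,n^{-d/(d+2)} .$$

(II) *For any $\alpha$, if $n^\alpha\gamma_n(\tau(\theta))\to\Gamma$ as $(n,\theta)\to(\infty,\theta_0)$, then*
$$\frac{nr_n^*}v=1-C^*n^{-d/(d+2)}+\Gamma n^{-\alpha}+o(n^{-d/(d+2)}+n^{-\alpha}).$$

PROOF. By dilation, the lowest eigenvalue of $u\mapsto-4v^2u''/n+k|x|^du$ on the line or half-line is $vC^*n^{-d/(d+2)}$. Dilated trial functions of compact support show that $\lambda_n(v-V)$ is at most $1+o(1)$ times this value. For the reverse inequality, cut off the minimizer as in the preceding proof, to a fixed neighbourhood on which $v-V\ge(1-\epsilon)k|\theta-\theta_0|^d$. The additive cost $O(1/n)$ is negligible. Thus $\lambda_n(v-V)\sim vC^*n^{-d/(d+2)}$, and (I) follows from Theorem 5.1.

For (II), the minimizers $u$ for $v-V$ and for $v-V-v\gamma_n\circ\tau$ both satisfy $\int(v-V)u^2\to0$. So both concentrate at $\theta_0$, and $\int(\gamma_n\circ\tau)u^2=(\Gamma+o(1))n^{-\alpha}$. Using each as a trial function for the other potential, we see that the two eigenvalues differ by $v(\Gamma+o(1))n^{-\alpha}$. □

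REMARKS. (i) For $d=2$ we have $C^*=2\sqrt k$ at an interior point and $C^*=6\sqrt k$ at an endpoint. The constants of [12, Theorem 3.3] are $2\pi\sqrt k$ and $4\pi\sqrt k$. For Bernoulli trials $k=1$, and $C^*=2$ agrees with the exact risk $\{4(\sqrt n+1)^2\}^{-1}$ of Hodges and Lehmann [8].

(ii) The inequality "$\ge$" in (I) also holds under the weaker hypotheses of [12]. It follows by inserting the dilated trial functions in the van Trees bound $nr_n^*\ge\{\int(Iu^2+4u'^2/n)\}^{-1}$, which is the method of [15]. What is added here is the converse and the term $\gamma_n$.

(iii) Our results are asymptotic, whereas [12] gives an explicit range of $n$. Since $\alpha<1$, they also do not resolve the term of order $1/n$ in smooth families with constant information, which is the subject of [2, 10].

In the examples we prescribe $V(\theta)=v-k|\theta|^d$ near $\theta_0=0$ and take a small interval $\Theta$ containing $0$. We put $p_\theta(x)=p(x-\tau(\theta))$, where $\tau'=V^{-1/2}$ and the density $p$ has unit information for location. For given $v,k,d$, all these families have the same Fisher information. Note that $\tau'$ is Hölder continuous with exponent $\min(d,1)>d/(d+2)$.

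EXAMPLE 5.1. If $p=\phi$, then (2b) holds with some $\alpha>d/(d+2)$, and (I) applies. Together with Remark (ii), this shows that $C^*$ is the best asymptotic constant in both parts of [12, Theorem 3.3], for all $v$, $k$ and $d$.

EXAMPLE 5.2. Let $p(x)=e^{-|x|}/2$ and $d=2$. Then (2b) holds with $\alpha=1/2$, and $S_s=\operatorname{sign}(x-s)$. Let $q_+(x)$ and $q_-(x)$ be the integrals of $p(x-s)\phi_\sigma(s)$ over $s<x$ and $s>x$, and let $\Phi$ now denote the normal distribution function. By dominated convergence,
$$\gamma_n^{\mathbf R}=\int\frac{4q_+q_-}{q_++q_-}\,dx\sim2\sigma\int\Phi(1-\Phi)=\frac2{\sqrt{\pi n}} .$$
So (2.4) and (II) give
$$\frac{nr_n^*}v=1+2\Big(\frac1{\sqrt\pi}-\sqrt k\Big)\frac1{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).$$
The second order term changes sign at $k=1/\pi$.

EXAMPLE 5.3. Let $0<\alpha\le d/(d+2)$. Let $p(x)=c\,x_+^{1+2\alpha}e^{-bx}$ be the gamma density with $b=\sqrt{2\alpha}$, which has unit information. The first two derivatives of $\sqrt p$ are $O(x^{\alpha-1/2})$ and $O(x^{\alpha-3/2})$ at zero and decay exponentially at infinity. Hence (2b) holds with this $\alpha$.

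The score is $S_s=b-(1+2\alpha)/(x-s)$. Put
$$M_r(x)=\int_0^\infty z^r\phi(z-x)\,dz,\qquad \Lambda=M_{2\alpha-1}-M_{2\alpha}^2/M_{2\alpha+1}.$$
The Schwarz inequality shows that $\Lambda>0$. Completing the square in (2.2) gives
$$n^\alpha\gamma_n^{\mathbf R}=c(1+2\alpha)^2e^{-b^2\sigma^2/2}\int e^{-b\sigma x}\Lambda(x)\,dx\ \longrightarrow\ \Gamma=c(1+2\alpha)^2\int\Lambda .$$
The convergence is monotone for $x>0$ and dominated for $x<0$. The limit is positive, and it is finite by Lemma 2.1(iii) and (2.4).

By (II), the conclusion of (I) fails for this family. So the condition $\alpha>d/(d+2)$ cannot be weakened for any $d$. When $\alpha<d/(d+2)$ we obtain $nr_n^*/v=1+(\Gamma+o(1))n^{-\alpha}$, so that $nr_n^*$ approaches $v$ from above.

## REFERENCES

[1] Akahira, M. and Takeuchi, K. (1995). *Non-Regular Statistical Estimation.* Lecture Notes in Statistics **107**, Springer.

[2] Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9**, 1301–1309.

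[3] Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). *Efficient and Adaptive Estimation for Semiparametric Models.* Johns Hopkins University Press.

[4] Borovkov, A. A. and Sakhanenko, A. I. (1980). On estimates of the expected quadratic risk. *Probab. Math. Statist.* **1**, 185–195. (In Russian.)

[5] Brown, L. D. and Gajek, L. (1990). Information inequalities for the Bayes risk. *Ann. Statist.* **18**, 1578–1594.

[6] Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

[7] Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. arXiv:2206.02348.

[8] Hodges, J. L. Jr. and Lehmann, E. L. (1950). Some problems in minimax point estimation. *Ann. Math. Statist.* **21**, 182–197.

[9] Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

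[10] Levit, B. Ya. (1980). On the second order asymptotically minimax estimates. *Teor. Veroyatnost. i Primenen.* **25**, 561–576. (In Russian.)

[11] Levit, B. Ya. (1986). Second-order asymptotic optimality and positive solutions of Schrödinger's equation. *Theory Probab. Appl.* **30**, 333–363.

[12] Sato, M. and Akahira, M. (1995). Information inequalities for the minimax risk. *J. Japan Statist. Soc.* **25**, 151–158.

[13] Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Ann. Statist.* **14**, 1139–1151.

[14] Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

[15] Tsang, M. (2020). Physics-inspired forms of the Bayesian Cramér–Rao bound. arXiv:2007.04849.

[16] Young, E. H. (2026). The augmented van Trees inequality. arXiv:2603.04686.
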